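# Almost-Linear Mean-Shift Clustering: Possible in the Plane, Hard in Three Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-shift clusters a data set by sending every point up the gradient of a Gaussian kernel density estimate. Random features and fast summation make one iteration cheap, but a clustering needs all the iterations. We ask whether the whole task can be done in almost linear time, and show that the answer changes between dimensions two and three. In the plane, we give a deterministic algorithm, **Transit-Table Mean-Shift (TTMS)**, that follows the gradient lines of all $n$ data points to their ends in $O(n^{1+\beta})$ real-RAM operations, for any $\beta>0$ and with any inverse-polynomial backward error. It needs no assumption on the number of clusters, their conditioning, or the length of the trajectories. In three dimensions, the same task has no truly subquadratic algorithm under the Orthogonal Vectors hypothesis. This holds even when every kernel sum costs polylogarithmic time and the only question is which of two well-separated, well-conditioned modes a point reaches.

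## 1 Introduction

Mean-shift [15] puts two points in the same cluster when gradient ascent on a kernel density estimate (KDE) carries them to the same mode. Its cost is usually attributed to the $n^2$ kernel evaluations in each iteration. *Random Feature Mean-Shift* (RFMS) [2] reduces this to linear time per iteration and bounds how far the modes move under its approximation. Its experiments measure two further things, total running time and cluster labels. This raises the question of whether the labels can be computed in linear total time.

Cheap iterations do not settle it. Even in the plane, the $n$ trajectories can have total length $n^2/\mathrm{polylog}\,n$ bandwidths (Appendix F, Step 3). A method that advances each point separately by bounded steps is then nearly quadratic, even if kernel sums are free. Locating the modes does not settle it either, because a label depends on the path taken.

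We answer the question in every fixed dimension:

- **Algorithm:** For $d\le2$, TTMS computes the endpoints of all $n$ gradient lines, up to inverse-polynomial backward error, in time $O(n^{1+\beta})$ (Theorem 4).
- **Hardness:** For $d\ge3$, time $O(n^{2-\beta})$ would refute the Orthogonal Vectors hypothesis (Theorem 5 and Corollary 6). The reduction also covers the classical iteration and its damped versions.
- **Tools:** Semialgebraic direction fields in the plane are approximately integrable on few pieces, however stiff they are (Theorem 1). Long compositions of the resulting transit maps can be compressed (Theorem 3).

To our knowledge, these are the first subquadratic worst-case bound on the total cost of planar Gaussian mean-shift clustering and the first conditional quadratic lower bound for the problem in fixed dimension.

## 2 Related Works

**Mean-shift:** Gradient lines give the standard definition of modal clusters [11], and mean-shift approximates them [3]. The fast Gauss transform [16], MeanShift++ [18] and RFMS [2] reduce the cost of an iteration. Carreira-Perpiñán [10] also reduces the number of iterations and measures the resulting label errors empirically. Lee et al. [19] approximate the global mode, which does not determine labels. The quadratic lower bounds for Gaussian kernel computations in [1; 5] need a dimension that grows with $n$.

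**Flow routing:** The closest algorithm is that of de Berg, Haverkort and Tsirogiannis [8], who trace $n$ steepest-descent paths on a polyhedral terrain in $O(n\log n)$ time. The plan of composing edge-to-edge maps comes from their work. Their maps are affine and compose exactly. Ours are nonlinear, and a uniform triangulation accurate to $n^{-C}$ would be far too large. The phase flow method [24] composes interpolated flow maps, with a cost that depends on their smoothness. Certified planar Morse–Smale complexes are computed in [12] under nondegeneracy assumptions.

We use the Yomdin–Gromov parametrization [9; 17], the quantitative Sard argument [25], its application to gradient trajectories [13], and Denjoy's distortion argument [20].

**Computation by flows:** Asarin, Maler and Pnueli [4] showed that reachability for piecewise-constant vector fields is decidable in the plane and undecidable in three dimensions. Our reduction borrows Moore's encoding of two stacks in two coordinates [21] and Bennett's uncomputation [7]. The new constraints are that the field must be the gradient of an unweighted KDE of nearly linear size, and that the inputs must be its own data points.

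## 3 Notation and Preliminaries

We scale the bandwidth to one and drop the normalization. Put $k(x)=e^{-\|x\|^2/2}$ and $f(x)=\sum_{i=1}^n k(x-x_i)$. Fix a constant $C\ge1$, let $\delta=n^{-C}$, and assume the data lie in $[-n^C,n^C]^d$. Throughout, $n$ is sufficiently large. The mean-shift iteration is

$$x\leftarrow x+\eta\,\nabla f(x)/f(x),\qquad 0<\eta\le1. \tag{1}$$

The classical algorithm has $\eta=1$, and $\eta\to0$ gives the gradient lines of $f$.

**The clustering problem:** Let $\nu=\nabla f/\|\nabla f\|$, with $\nu=0$ at critical points. The *defect* of a path $\gamma$, parametrized by arc length, is

$$\operatorname{def}(\gamma)=\int\|\gamma'(t)-\nu(\gamma(t))\|\,dt .$$

Gradient lines have defect zero. Defects add under concatenation, and any path has defect at most twice its length.

A point $y$ is a **$\delta$-destination** of $x$ if $\|\nabla f(y)\|\le\delta$ and some path from $x$ to $y$ has defect at most $\delta$. The task is to output a $\delta$-destination of every data point. The tolerance $\delta$ bounds the error summed over the entire path. When perturbations of this size cannot change which mode a point approaches, the output identifies its exact cluster.

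The task only gets harder with $d$. Pad the data with zero coordinates $x'$, so that the KDE becomes $f(x)k(x')$. The gradient never increases $\|x'\|$, so $\|x'\|\le\delta$ along a path of defect at most $\delta$ from a data point. The $x$-part of the gradient is a positive multiple of $\nabla f(x)$, so projection at most doubles the defect. Hence $\delta$-destinations project to $2\delta$-destinations.

**Simple objects:** A set or map is *simple* if it is semialgebraic of complexity bounded independently of $n$. We use quantifier elimination, cell decomposition, definable choice and Hardt triviality [6; 14]. In particular, a simple function of one variable is smooth and monotone on $O(1)$ intervals, and a simple curve in a disc of radius $\rho$ has length $O(\rho)$. We also use the following result.

**Algebraic lemma** ([17]; [9, Theorem 1]). *For fixed $r$, every simple set $A\subset[-1,1]^p$ of dimension $q$ is the union of the images of $O(1)$ simple $C^r$ maps $(0,1)^q\to A$ whose derivatives up to order $r$ are $O(1)$.*

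Our algorithm runs on the real RAM with roots of bounded-degree polynomials, the usual model for arrangements of algebraic curves. It uses no unit-cost floor operation. First-order constructions on $O(1)$ simple objects take $O(1)$ time. This includes finding the maps above, since the requirements are first-order conditions on boundedly many coefficients.

**Orthogonal Vectors (OV):** Given $\mathcal A,\mathcal B\subset\{0,1\}^m$ of size $N$, decide whether some $a\in\mathcal A$ and $b\in\mathcal B$ are orthogonal. The OV hypothesis says that for every $\beta>0$ there is a $c$ such that no algorithm does this in time $O(N^{2-\beta})$ for $m=c\log N$. On the word RAM it follows from the Strong Exponential Time Hypothesis [22; 23].

## 4 Transit-Table Mean-Shift (TTMS)

Fix a small $\alpha>0$ and set

$$M=\lceil n^\alpha\rceil,\qquad \ell=1/M,\qquad \theta=\delta n^{-5},\qquad \xi=\theta\delta/100 .$$

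Constants may depend on $C$ and $\alpha$, except that the exponent in $M^{O(1)}$ is always absolute.

**Local polynomials:** Tile the plane with closed squares of side $\ell$. A square is *active* if it lies within distance $\log n$ of a data point. There are $O(nM^2\log^2n)$ active squares. Write $3Q$ and $5Q$ for concentric dilates of $Q$.

For each active $Q$, sum the Taylor polynomials of the kernels centered within distance $\log n$ of $Q$. The omitted kernels contribute $n^{-\omega(1)}$. A sufficiently large constant degree therefore gives a polynomial $P_Q$ with $\|f-P_Q\|_{C^2(5Q)}\le\xi$. The total time is $nM^{O(1)}$. Define

$$\nu_Q=\frac{\nabla P_Q}{\|\nabla P_Q\|},\qquad E_Q=\{x\in Q:\|\nabla P_Q(x)\|\ge\delta/2\},\qquad \Omega=\bigcup_QE_Q .$$

Then $\|\nabla f\|\ge\delta/3$ on $\Omega$, and $\|\nabla f\|\le\delta$ outside its interior. Data points outside $\operatorname{int}\Omega$ are their own destinations. It remains to route the others to $\partial\Omega$.

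**Transit tables:** We subdivide $\Omega$ into vertices, open edges and faces. Each edge is a simple $C^1$ graph, of slope at most one in absolute value, over an interval of a coordinate axis. We identify the edge with that interval. A *source* is a separate copy of a data point in $\operatorname{int}\Omega$.

A *table* is a map $g:X\to X\cup\partial\Omega$. Its domain $X$ consists of the sources and some points on vertices and edges in $\operatorname{int}\Omega$. No source is a value of $g$. The domain is partitioned into *pieces*, each a point or an open subinterval of an edge. On each piece, $g$ is either constant or *moving*, meaning a simple homeomorphism onto an open subinterval of an edge. We require:

$$\text{no point of }X\text{ lies in the images of two moving pieces.} \tag{2}$$

The table has *error* $e$ if every $x\in X$ is joined to $g(x)$ by a path of defect at most $e$.

**Shortcutting:** TTMS starts from a table that crosses one face per step. It repeatedly replaces many steps by one. Property (2) says that different bundles of trajectories use disjoint parts of each edge, so each breakpoint and each unit of nonlinearity is charged to only one bundle. This keeps the tables small.

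## 5 Upper and Lower Bounds

**Approximate integration:** Across a narrow ridge, the direction $\nu$ can turn within a distance comparable to $\delta$. A uniform grid cannot resolve this cheaply, but curved pieces can.

**Theorem 1** *Let $E\subset[0,1]^2$ be closed and simple, and let $v$ be a simple $(1/\theta)$-Lipschitz unit vector field on $E$. In time $O(M^4)$ one can find $O(M^4)$ simple open subsets covering $E$ up to area zero, and on each a simple $C^1$ function $H$ with $\nabla H\ne0$ whose level curves make an angle at most $\theta$ with $v$.* (See Appendix B for the proof.)

Following these level curves gives the first table.

**Theorem 2** *In time $nM^{O(1)}$ one can compute a table of error $\theta$ and a numbered family of fewer than $n^2$ disjoint* sections*, each a union of edges and vertices. Every orbit visits sections in strictly increasing order, and reaches a section or $\partial\Omega$ at least once in every $B_0=M^{O(1)}$ steps.* (See Appendix C for the proof.)

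**Compression:** In the next theorem, the size of the new table does not depend on the number $B$ of steps being combined.

**Theorem 3** *Let $g$ be a table with $S\le n^2$ pieces and error $e$. Mark some pieces, including all that map into $\partial\Omega$. Suppose every orbit applies a marked piece within $B\le n$ steps, and let $\operatorname{exit}(x)$ be the point reached by the first such application.*

*In time $O(SB^2n^{\alpha^2})$ one can compute a table $g^*$ with $O(Sn^{\alpha^2})$ pieces and error $Be+4\theta$. Its domain consists of the sources and the images in $X$ of marked pieces. Each value $g^*(x)$ equals $\operatorname{exit}(x')$ for some $x'$ in the same piece of $g$ as $x$.* (See Appendix D for the proof.)

**Total running time:** A constant number of compressions gives the first main result.

**Theorem 4** *For all $C\ge1$ and $\beta>0$, a deterministic algorithm computes $n^{-C}$-destinations of all points of any $n$-point data set in $[-n^C,n^C]^2$ in time $O(n^{1+\beta})$.* (See Appendix E for the proof.)

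**Three dimensions:** Cross-sections of the flow are now two-dimensional. This leaves room for every passing point to run a program written into the density.

**Theorem 5** *For every $c$ there is a $C$ with the following property. An OV instance with $m=c\log N$ can be converted, in $N\,\mathrm{polylog}\,N$ bit operations, into $n=N\,\mathrm{polylog}\,N$ points in $\mathbb R^3$ with $O(\log N)$-bit coordinates. These include a point $x_a$ for each $a\in\mathcal A$. There are two balls $\mathsf B_\pm$ of radius $1/2$, with centers $20$ apart, such that:*

1. *Each ball contains exactly one critical point of $f$. It is a mode with $f\ge N$ and $\nabla^2f\preceq-(N/2)I$.*
2. *Every $n^{-C}$-destination of $x_a$ lies in $\mathsf B_+$ if $a$ is orthogonal to some $b\in\mathcal B$, and in $\mathsf B_-$ otherwise.*
3. *For every $\eta\in(0,1]$, iteration (1) from $x_a$ converges to the mode in that same ball.*

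(See Appendix F for the proof.)

**Corollary 6** *Assume the OV hypothesis in the machine model under consideration, and fix $d\ge3$. For every $\beta>0$ there is a $C$ such that $n^{-C}$-destinations of all data points cannot be computed in time $O(n^{2-\beta})$. Nor can the limits of (1) be computed to within one bandwidth in that time.*

Either output would decide OV by Theorem 5. Each point of space has only polylogarithmically many distinct data points within distance $\log n$ in these instances. Kernel sums are therefore already cheap, and no better kernel approximation can remove the obstruction.

## 6 Implementation Detail

**Algorithm 1: Transit-Table Mean-Shift**

1. Compute the polynomials $P_Q$ and the region $\Omega$.
2. Build the table $g$ and the sections of Theorem 2. Give each point of a section that section's number, starting from $1$. Give the sources number $0$.
3. Mark the pieces that map into a section or $\partial\Omega$. Replace $g$ by $g^*$.
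4. For $j=1,\dots,\lceil\log_Mn^2\rceil$, mark the pieces that increase $\lfloor\text{number}/M^j\rfloor$ or map into $\partial\Omega$, and replace $g$ by $g^*$.
5. Return $g(x_i)$ for each source, and $x_i$ for every other data point.

Pieces and their images are stored in sorted order along each edge. One forward or backward step costs $O(\log n)$. Rounding to a grid is done by binary search.

## 7 Conclusion

Almost-linear mean-shift clustering is possible in the plane with no conditioning assumptions. Under the OV hypothesis it is impossible in every higher dimension. The obstruction comes from the trajectories themselves and remains after the pairwise kernel computation has been removed.

## A Limitation & Future Work

The constants in TTMS are very large, and we make no claim of practical speed. We count real-RAM operations and have not analyzed bit complexity. Theorem 4 concerns gradient lines, whose labels can differ from those of (1) with a fixed step. Theorem 5 is a worst-case result about recovering all labels, and we do not prove a matching quadratic upper bound for $d\ge3$.

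## B Proof of Theorem 1

**Lemma 1** *Let $t$ be a piecewise $C^1$ function on a bounded interval, with $O(1)$ breakpoints, simple derivative, and $|t|\le A$. For fixed $r$ there are $O(1)$ cut points, including the endpoints, such that $|t^{(j)}(x)|=O(A\varrho(x)^{-j})$ for $j\le r$. Here $\varrho(x)>0$ is the distance to the cut points.*

*Proof.* Cut so that $t$ is $C^{r+1}$ and each of $t',\dots,t^{(r+1)}$ has constant sign on each interval. Then $|t^{(j)}|$ is monotone. It is at least $|t^{(j)}(x)|$ on one of the two intervals of length $\varrho(x)/2$ adjacent to $x$. Integrating over that interval gives $|t^{(j)}(x)|\varrho(x)/2\le2\sup|t^{(j-1)}|$, with the supremum over the same interval. Induct on $j$. ∎

Choose a constant $J$ with $M^{-J}\le\theta^7$, and then a constant $r$ with $M^{J-r}\le\theta^3$.

**Step 1: Charts.** Let $\omega_0$ be the unit 1-form obtained by rotating $v$ through a right angle, so that $\omega_0(v)=0$. A *chart of depth $j$* is a simple triple $(\Psi,A,\omega)$ such that:

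- $A\subset[0,1]^2$, and $\Psi$ is $C^1$ near $A$ with $\Psi(A)\subset E$;
- $\|D\Psi\|=O(1)$ and $|\det D\Psi|=O(M^{-j})$ on $A$;
- $\omega$ is a unit 1-form on $A$ and a positive multiple of $\Psi^*\omega_0$.

Start with $(\mathrm{id},E,\omega_0)$ at depth zero.

Given a chart, apply the algebraic lemma to the graph of $\omega$. This gives $O(1)$ maps $\psi:(0,1)^2\to A$ covering $A$, such that $\psi$ and $\omega\circ\psi$ have bounded derivatives up to order $r+1$. For each of them put

$$\Phi=\Psi\circ\psi,\qquad \tilde\omega=\psi^*\omega=D\psi^{\mathsf T}(\omega\circ\psi).$$

The form $\tilde\omega$ has bounded derivatives up to order $r$. Since $\omega$ has norm one, $\|\tilde\omega\|$ is at least the smallest singular value of $D\psi$. Therefore

$$|\det D\psi|=O(\|\tilde\omega\|).$$

It follows that $(\Phi,\{0<\|\tilde\omega\|<1/M\},\tilde\omega/\|\tilde\omega\|)$ is a chart of depth $j+1$.

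Stop at depth $J+1$. We have produced $O(1)$ pairs $(\Phi,\tilde\omega)$. Let $Z$ be the union of their sets $\Phi(\{|\det D\Phi|\le M^{-J}\})$. It is simple and has area $O(\theta^7)$. It contains the images of all zeros of the forms $\tilde\omega$ and of all charts of depth $J+1$. So every point of $E\setminus Z$ equals $\Phi(p)$ for some pair and some *good* point $p$, meaning

$$\|\tilde\omega(p)\|\ge1/M,\qquad|\det D\Phi(p)|>M^{-J}.$$

**Step 2: Good points.** For each pair, divide $(0,1)^2$ into $M^4$ boxes of side $M^{-2}$. In a box containing a good point $p$, consider

$$\lambda(u)=\tilde\omega(p+u/M)/\|\tilde\omega(p)\| .$$

Its derivatives up to order $r$ are $O(1)$, and $\|u\|\le2/M$ on the box. Rotate so that $\lambda(0)=du_2$.

Solve $\partial_1h=(\lambda_1/\lambda_2)\partial_2h$ with $h(0,u_2)=u_2$ by matching Taylor coefficients in increasing powers of $u_1$. This gives a polynomial $h$ of degree at most $r$, with bounded coefficients, $\nabla h(0)=(0,1)$ and residual $O(\|u\|^r)$. On the box, its level curves make an angle $O(M^{-r})$ with $\ker\tilde\omega$.

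At a good point, $D\Phi$ maps $\ker\tilde\omega$ onto the line of $v$. It multiplies sines of angles by at most its condition number, which is $O(M^J)$. The image curves thus make an angle $O(M^{J-r})\le\theta$ with $v$.

Choose a simple right inverse $\sigma$ of $\Phi$ on the image of the good points of the box. Off a simple set of area zero, that image is open and $\sigma$ is $C^1$, with $D\sigma=(D\Phi)^{-1}$. There take $H=h\circ\sigma$, reading $\sigma$ in the coordinates $u$.

**Step 3: The remainder.** No disc of radius $\theta^3$ fits inside $Z$, so $Z$ lies within $\theta^3$ of $\partial Z\subset E$. Split $\partial Z$ into $O(1)$ closed arcs, possibly points, each a 1-Lipschitz graph over an axis.

Consider an arc $y=a(x)$. Put $v_0(x)=v(x,a(x))$ and extend it by constants. It is $(2/\theta)$-Lipschitz. At points of $E$ within $\theta^3$ of the arc, $\|v(x,y)-v_0(x)\|\le3\theta^2$.

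On the $O(1)$ intervals where $v_0$ is within angle $\theta/2$ of vertical, take $H=x$. Elsewhere its slope $t(x)$ is simple and bounded by $2/\theta$, so Lemma 1 applies.

Within $\theta^3$ of a cut point, $v_0$ varies by $O(\theta^2)$ and a linear $H$ works. Divide the rest into $O(M\log n)$ intervals of length at most $\varrho/M$. On each, a Taylor polynomial $q$ satisfies $|t-q|=O(M^{-r}/\theta)=O(\theta^2)$. Take $H=y-\int q\,dx$. Passing to interiors loses only area zero. ∎

## C Proof of Theorem 2

Derivatives of $f$ of fixed order are $O(n)$. Hence $\nu$ is $(1/\theta)$-Lipschitz on $\Omega$. On $\Omega\cap5Q$, the field $\nu_Q$ is $(1/\theta)$-Lipschitz and within angle $\theta$ of $\nu$.

Call a piecewise $C^1$ path in $\Omega$ *ascending* if its direction is within $20\theta$ of $\nu$. Along such a path, $f$ increases at rate at least $\delta/4$. Inside $5Q$, the polynomial $P_Q$ increases at rate at least $\|\nabla P_Q\|/2$.

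**Step 1: Length.** For a disc $D$ of radius $\rho$, let

$$A_s=P_Q(\{x\in D\cap5Q:\|\nabla P_Q(x)\|\le s\}).$$

This is a union of $O(1)$ intervals. Choose a simple preimage $x(c)$ for $c\in A_s$. Differentiating $P_Q(x(c))=c$ gives $1\le s\|x'(c)\|$. The curve $x(c)$ has length $O(\rho)$, so $|A_s|=O(s\rho)$.

An ascending path in $5Q$ takes each value of $P_Q$ at most once. Its part in $D$ with $s/2<\|\nabla P_Q\|\le s$ therefore has length $O(\rho)$. Only $O(\log n)$ dyadic values of $s$ occur on $\Omega$, so

$$\text{the length of the path inside }D\text{ is }O(\rho\log n). \tag{3}$$

**Step 2: Sections.** Take $D\supset5Q$ of radius $O(\ell)$. An ascending path of length $\ell$ starting in $Q$ stays in $3Q$. For some dyadic $s$, it spends length at least a constant times $\ell/\log n$ where $s/2<\|\nabla P_Q\|\le s$. Its interval of $P_Q$-values then meets one component of $A_s$ in an interval of length at least $c_1s\ell/\log n$, for a constant $c_1>0$.

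Place levels with spacing $c_1s\ell/(5\log n)$ throughout each $A_s$. This uses $O(\log^2n)$ levels per square and fewer than $n^2$ overall. Move the $i$th level to the nearest element of $3\xi(i+n^2\mathbb Z)$. The move is negligible relative to the spacing, and all levels now differ by at least $3\xi$.

For each level $c$ of $Q$, define a section $\{x\in3Q\cap\Omega:P_Q(x)=c\}$. Number the sections by increasing level. Every ascending path of length $\ell$ meets a section after its starting point.

On a section, $|f-c|\le\xi$. So sections are disjoint, and an ascending path never passes from one to a lower one. Between two visits to the same section it would travel at most $8\xi/\delta<\ell$. It would then stay in $5Q$, where $P_Q$ strictly increases, a contradiction.

**Step 3: Model paths.** Apply Theorem 1 to a translate of each $(E_Q,\nu_Q)$. In each square, take a cylindrical decomposition adapted to the resulting open sets, to $\Omega$ and $\partial\Omega$, and to the sections. Subdivide edges so that neighboring decompositions agree and all edges are graphs as in Section 4. This gives $M^{O(1)}$ simple cells per square, in time $M^{O(1)}$.

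Assign to each face in $\Omega$ one of the functions $H$ defined on it. A *leaf* is a component of a level set of $H$ in that face. By Hardt triviality, the leaves form a simple family. Each leaf can be oriented to lie within angle $2\theta$ of $\nu$. Since $f$ increases along it, it is an arc, of length $O(\ell)$, with both ends on the boundary of the face.

For each edge in $\operatorname{int}\Omega$, fix a square $Q$ containing it. Subdivide so that the angle between $\nu_Q$ and the edge is either always at most $10\theta$ (a *tangent* edge) or always greater (a *transversal* edge). Edges in sections are transversal. All leaves arrive at a transversal edge from one side and leave it on the other.

We claim that all but $O(1)$ points of a transversal edge have exactly one incoming and one outgoing leaf. A leaf through a point close to the edge, followed toward the edge, hits it nearby. So the endpoints of leaves on either side form a dense simple subset of the edge, which omits only $O(1)$ points.

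Suppose two leaves on one side share an endpoint $p$. Near $p$ they lie in a narrow cone that meets the boundary of the face only at $p$. Leaves cannot cross, so all leaves between these two also have endpoint $p$. The simple map sending a point of the face to that endpoint of its leaf then has a two-dimensional fiber over $p$. It has only $O(1)$ such fibers, which proves the claim. Make all exceptional points vertices.

A *model path* stops on reaching $\partial\Omega$, and otherwise obeys these rules:

- In a face, follow the leaf.
- On a transversal edge, take the outgoing leaf.
- On a tangent edge, follow the edge uphill to its end.
- At a vertex, step straight along $\nu_Q$. Take a step of length at most $\theta^2$, short enough to stay in one face or edge. Such an edge is necessarily tangent.

Model paths are ascending. Let $X$ consist of the sources and all vertices and transversal edges in $\operatorname{int}\Omega$. Let $g(x)$ be the next point of the model path that is a vertex, lies on a transversal edge, or lies in $\partial\Omega$. Each step has defect $O(\theta\ell)\le\theta$.

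On a transversal edge, the far end of the outgoing leaf is a simple function. Cut the edge so that this function is constant or continuous and injective. Cut the injective parts again at the preimages of vertices. On each part, $g$ is now constant or moving; in particular it is constant if the leaves end on a tangent edge. There are $M^{O(1)}$ pieces per square. Uniqueness of incoming leaves gives (2).

**Step 4: Number of steps.** It remains to show that a finite model path of length at most $\ell$ has $M^{O(1)}$ steps. Only $M^{O(1)}$ edges and vertices are within its reach. It visits each vertex at most once, since $f$ increases. We show that it crosses each transversal edge $O(\log^2n)$ times.

Trim the ends of the path off the edge. Take a subarc of the edge that contains all crossings and has endpoints $a,b$ off the path. For $x$ off this subarc, let $A(x)$ be the change in $\arg(p-x)$ as $p$ runs from $a$ to $b$. The subarc is a graph, so $|A|\le2\pi$.

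Away from the subarc, $dA=d\arg(x-b)-d\arg(x-a)$. At each crossing, $A$ jumps by $2\pi$, always with the same sign. So the number of crossings is at most

$$O(1)+\frac{|\Delta\arg(x-a)|+|\Delta\arg(x-b)|}{2\pi},$$

where $\Delta$ denotes the net change along the path.

Between its first and last visits to the disc of radius $\theta^3$ about $a$, the path gains $O(n\theta^3)$ in $f$. It therefore travels $O(n\theta^3/\delta)\le\theta/10$. Its direction is nearly constant over this distance, so this portion is a graph over a line and changes $\arg(x-a)$ by at most $2\pi$.

Outside that disc, (3) bounds the contribution of each dyadic annulus about $a$ by $O(\log n)$. There are $O(\log n)$ annuli. The same argument applies to $b$. ∎

## D Proof of Theorem 3

Fix a constant $r$ with $n^{-\alpha^2r/2}\le\theta^2$.

**Step 1: Regular pieces.** Call a moving piece *tiny* if it or its image has length at most $\theta$. Call a moving piece $K$ *regular* if

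$$|(\log|g'|)^{(j)}|\le|K|^{-j}\quad\text{on }K,\qquad1\le j\le r .$$

Each moving piece splits into $O(\log^2n)$ points, tiny pieces and regular pieces, as follows. Edge intervals have length at most one, so the $O(1)$ intervals where $|g'|<\theta$ or $|g'|>1/\theta$ are tiny. Elsewhere apply Lemma 1 to $\log|g'|$ with $A=O(\log n)$. Intervals of length $\theta$ next to the cut points are tiny. The rest splits into $O(\log^2n)$ regular intervals, each of length at most a small constant times $\varrho/\log n$.

Refine the table in this way, keeping the marks. It now has $S'=O(S\log^2n)$ pieces.

**Step 2: Pulling back.** By (2), the images in $X$ of marked moving pieces are disjoint. Call them *entry intervals*. The new domain consists of these intervals and $O(S')$ isolated points.

To *pull back* a point, apply inverses of unmarked moving pieces for as long as possible. By (2), each inverse step is unique, and the process stops if it reaches an entry interval. By hypothesis it takes fewer than $B$ steps.

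Pull back all endpoints of pieces, and cut the entry intervals at the resulting points. This makes $O(S')$ cuts. All points of a resulting interval follow the same pieces until they exit or meet a constant piece.

Next divide every regular piece into $B$ equal parts, and pull back all division points. Sort those landing in each entry interval, with multiplicity, and cut at every $B$th one. This makes $O(S')$ further cuts. Each remaining open interval $I$ contains at most $B$ pulled-back division points. These operations take time $O(S'B^2\log n)$.

At isolated points and cut points, set $g^*=\operatorname{exit}$.

If the orbit of $I$ meets a constant or tiny piece by the time it exits, let $g^*$ on $I$ be the exit of its midpoint. At some step, each orbit from $I$ is within Euclidean distance $2\theta$ of the midpoint's orbit. Switching orbits there costs defect at most $4\theta$.

**Step 3: Distortion.** Otherwise the successive images $I_0=I,I_1,\dots,I_{b-1}$ lie in regular pieces $K_0,\dots,K_{b-1}$, where $b\le B$ and $I_b=\operatorname{exit}(I)$. Put $\mu_i=|I_i|/|K_i|$. If $I_i$ contains $d_i$ division points, then $\mu_i\le(d_i+1)/B$. All these points pull back into $I$, so

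$$\sum_i\mu_i\le2. \tag{4}$$

Rescale each $I_i$ affinely to $(0,1)$, so that $g:I_i\to I_{i+1}$ becomes an increasing bijection $h_i$. Regularity gives $|(\log h_i')^{(j)}|\le\mu_i^j\le\mu_i$ for $1\le j\le r$. Since $h_i'=1$ somewhere, also $|\log h_i'|\le\mu_i$. For $F_i=h_{i-1}\circ\dots\circ h_0$ we have

$$\log F_i'=\sum_{l<i}(\log h_l')\circ F_l .$$

By (4), $e^{-2}\le F_i'\le e^2$. Suppose all $F_l$ have uniformly bounded derivatives up to order $j\le r$. The chain rule then bounds the derivatives of $\log F_i'$ up to order $j$ by $O(\sum_l\mu_l)=O(1)$. This bounds $F_i^{(j+1)}$. By induction, $F_b$ has derivatives up to order $r+1$ bounded independently of $B$.

**Step 4: Interpolation.** Split $[0,1]$ into $\lceil n^{\alpha^2/2}\rceil$ equal parts. On each, interpolate $F_b$ at $r+1$ equally spaced nodes, including both endpoints. The errors in value and derivative are $O(\theta^2)\le\theta$. So the interpolant is strictly increasing and has exactly the same image as $F_b$ on that part. Undo the rescaling to define $g^*$. Its error is at most $Be+4\theta$, and every value is the exit of a point of $I$.

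Finally, suppose two points of new moving pieces have the same exit in $X$. By (2), their last marked steps coincide. Pulling back from that step gives a unique point, so the two points are equal. Interpolation preserves images, so $g^*$ satisfies (2). The size and time bounds follow from the counts above. ∎

## E Proof of Theorem 4

Take $\alpha$ small enough that $B_0\le n$ and all tables below have at most $n^2$ pieces.

Line 3 of Algorithm 1 applies Theorem 3 with $B=B_0$. By Theorem 2, each step of the new table strictly increases the section number or reaches $\partial\Omega$. Replacing $x$ by a point $x'$ of the same piece does not affect this, because $x$ and $x'$ have the same number.

Suppose every step increases $\lfloor\text{number}/M^{j-1}\rfloor$ or reaches $\partial\Omega$. Within $M$ steps, an orbit then increases $\lfloor\text{number}/M^j\rfloor$ or reaches $\partial\Omega$. So round $j$ of line 4 can use $B=M$, and it establishes the same property for $j$. After $R=\lceil\log_Mn^2\rceil\le2/\alpha+1$ rounds, all these quotients are zero. Every source then maps directly to $\partial\Omega$, where $\|\nabla f\|\le\delta$.

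The final error is at most $5^{R+1}B_0M^R\theta=O(n^4\theta)\le\delta$. Every table has at most $nM^{O(1)}n^{\alpha^2(R+1)}=n^{1+O(\alpha)}$ pieces. The total time is $n^{1+O(\alpha)}$, with an absolute constant in the exponent. Choose $\alpha$ small in terms of $\beta$. ∎

## F Proof of Theorem 5

**Step 1: A program on two real registers.** The state is $w=(y,z)$. A *gate* is a translation, a positive diagonal scaling, or a *step shear*

$$z\leftarrow z+\lambda\mathbf 1[y>t]\qquad\text{or}\qquad y\leftarrow y+\lambda\mathbf 1[z>t].$$

Suppose one register has integer part $O(m)$ and fractional part in $[0,1/3]$. Then $O(m)$ gates, with thresholds in $\mathbb Z+2/3$, add any prescribed function of that integer part to the other register.

For $a\in\{0,1\}^m$ and a counter $h\in\{0,\dots,N\}$, put

$$y_i=\sum_{l>i}a_l4^{i-l}+4^{i-m}\frac h{4N},\qquad z_i=\sum_{l\le i}a_l4^{l-i-1}.$$

Both lie in $[0,1/3]$. Fix $b\in\mathcal B$ and let $c_i=\sum_{l\le i}a_lb_l$. The following operations take $(c_i+y_i,z_i)$ to $(c_{i+1}+y_{i+1},z_{i+1})$:

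1. Multiply $y$ by $4$. Its integer part becomes $p=4c_i+a_{i+1}$.
2. Add $q=2c_{i+1}+a_{i+1}$ to $z$. This is a function of $p$.
3. Add $c_{i+1}-p$ to $y$. This is a function of $q$.
4. Subtract $2\lfloor y\rfloor$ from $z$, then divide $z$ by $4$.

The gates depend on $b$, but not on $a$ or $h$. After $m$ rounds the state is $(a\cdot b+h/(4N),z_m)$.

Now add $\lfloor y\rfloor$ to $z$, add $1/(4N)$ to $y$ if $\lfloor z\rfloor=0$, and subtract $\lfloor y\rfloor$ from $z$. This increments $h$ exactly when $a\cdot b=0$. Run the $m$ rounds backward to return to $(y_0,0)$ with the new counter.

Do this for every $b\in\mathcal B$, starting with $h=0$. Then run $m$ forward rounds with $b=0$, and apply $y\leftarrow4Ny-1/2$. The final $y$ is at least $1/2$ if $a$ has an orthogonal partner, and equals $-1/2$ otherwise.

To load the inputs, let $e_j$ be the initial state of the $j$th vector of $\mathcal A$, and put $e_{N+1}=0$. Prefix the program with the translations by $e_j-e_{j+1}$ for $j=1,\dots,N$. A state that starts at the origin just before gate $j$ enters the main program at $e_j$.

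There are $O(Nm^2)$ gates, and all states are $O(N)$. Every step shear is applied at distance at least $1/3$ from its threshold. The product of the scalings in any consecutive run of gates has norm at most $4^{m+1}N=N^{O(1)}$.

**Step 2: Gates as gradient flows.** Translations and positive definite linear maps are time-one gradient flows of polynomials of degree at most two. A diagonalizable matrix with positive eigenvalues is a product of two positive definite matrices:

$$PDP^{-1}=(PDP^{\mathsf T})(P^{-\mathsf T}P^{-1}).$$

Since

$$\begin{pmatrix}1&0\\ \pm1&1\end{pmatrix}=\begin{pmatrix}1/2&0\\0&1\end{pmatrix}\begin{pmatrix}2&0\\ \pm1&1\end{pmatrix},$$

unit shears are products of three such flows. Conjugating by diagonal scalings gives all linear coordinate shears.

For a step shear, first replace $y$ by $(y-t)/N^2$. If originally $1/6\le|y-t|\le N^2$, then now $1/(6N^2)\le|y|\le1$. Apply the time-one gradient flow of $\tau(y^2/2-y^4/4)$. It multiplies $y^{-2}-1$ by $e^{-2\tau}$, so it brings $y$ within $36N^4e^{-2\tau}$ of its sign. Add $\lambda(y+1)/2$ to $z$. Finally undo the quartic flow and the affine change of $y$. This restores $y$ and performs the step shear with error $N^{O(1)}e^{-2\tau}$. The other type of step shear is symmetric.

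We obtain polynomials $V_1,\dots,V_L$ of degree at most four, with $L=O(Nm^2)$. The first $N$ perform the loading translations. A *$\sigma$-run* starts at the origin just before some flow $j\le N$, and performs each subsequent time-one flow with additive error at most $\sigma$.

Within distance one of the flow lines above, the Hessians are $O(\tau+\log N)$. Suppose a run enters a gate within $1/6$ of the ideal state. By Grönwall's inequality, for small $\sigma$ it undergoes the same affine map as the ideal state, up to error

$$N^{O(1)}\big(e^{-2\tau}+e^{O(\tau)}\sigma\big).$$

The implied constants do not depend on $\tau$ or $\sigma$. These errors propagate through products of scalings, which have norm $N^{O(1)}$.

Choose $\tau=O(\log N)$ large enough, and then $\sigma=N^{-O(1)}$ small enough. By induction, every $\sigma$-run is within $1/6$ of the ideal state after every gate. It ends with $|y|\ge1/3$ and the correct sign.

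**Step 3: The data set.** Write points of $\mathbb R^3$ as $(s,w)=(s,y,z)$. Let $W$ be a power of two in $[\log N,2\log N]$. Gaussian tails beyond distance $W-1$ are $N^{-\omega(1)}$. Put

$$s_i=(2i-1)W,\qquad S=2LW,\qquad s_*=S+W .$$

Let $\phi$ be the standard normal density and $\chi=\phi*\phi$. For $\rho=N^{-O(1)}$, to be chosen in Step 4, define

$$G(s,w)=s+\rho^2\sum_{i=1}^L\chi(s-s_i)V_i(w/\rho).$$

Then $G$ is the convolution of the standard Gaussian density on $\mathbb R^3$ with

$$G^\flat(s,w)=s+\rho^2\sum_{i=1}^L\phi(s-s_i)\,e^{-\Delta_w/2}\big[V_i(w/\rho)\big].$$

The exponential series terminates on polynomials. Put $u(s,y,z)=-\int_0^zG^\flat(s,y,z')\,dz'$.

Let $T=[-W,S+2W]\times[-W,W]^2$. Take all points $p\in W^{-1}\mathbb Z^3$ within sup-distance $W$ of $T$. Move each to $p+\varepsilon u(p)e_z$, rounding the displacement to accuracy $\varepsilon^2$. Call their KDE $f_0$. Add $N$ copies of each of $q_\pm=(s_*,\pm10,0)$, with KDE $f_1$, so that $f=f_0+f_1$.

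Points with $z=0$ do not move. For the $j$th vector $a\in\mathcal A$, take $x_a=(2(j-1)W,0,0)$. There are $O(LW^6)$ points in all. Each displacement is computable in polylogarithmic time, since only $O(1)$ terms of $G^\flat$ matter at the required accuracy.

Put $C_0=(2\pi)^{3/2}W^3$. In $C^1(T)$,

$$\begin{aligned}
f_0(x)&=\sum_pk(x-p)-\varepsilon\sum_pu(p)\,\partial_zk(x-p)+O(\varepsilon^2N^{O(1)})\\
&=C_0\big(1+\varepsilon G(x)\big)+O(\varepsilon^2N^{O(1)}).
\end{aligned}$$

The first line is Taylor's formula. For the second, extend the sums to the full lattice and apply Poisson summation. The summands are polynomials of bounded degree, with coefficients $N^{O(1)}$, times Gaussians of variance $1$ or $1/2$ in each coordinate. So the added tails and the nonzero frequencies contribute $N^{-\omega(1)}$. The zero frequency gives the stated value, because $-u*\partial_zk=G^\flat*k$.

The exponent in the remainder does not depend on $\varepsilon$. Given $\rho$, we can therefore choose $\varepsilon=N^{-O(1)}\le\rho^3$ so that all displacements are at most one and, on $T$,

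$$C_0/2\le f_0\le2C_0,\qquad\nabla f_0=C_0\varepsilon\big(\nabla G+O(\rho^3)\big). \tag{5}$$

Finally choose $C$ so that $\delta=n^{-C}\le\varepsilon$.

Let $\mathsf B_\pm$ be the balls of radius $1/2$ about $q_\pm$. On each, the Hessian of the nearer peak is at most $-\tfrac34e^{-1/8}NI$. The first two derivatives of $f_0$ are $O(W^3)$, and those of the other peak are below $N/1000$. Hence $\nabla^2f\preceq-(N/2)I$ on the balls, and $\|\nabla f(q_\pm)\|\le N/100$. The maximum over each ball is interior and is its only critical point. This proves claim 1.

The same lattice construction in the plane, with $G=s$ and no peaks, gives $N$ data points whose gradient lines have length at least a constant times $N$. This is the example mentioned in the introduction.

**Step 4: The trajectory runs the program.** Let $K$ denote quantities $N^{O(1)}$ whose exponents do not depend on $\rho$ or $\varepsilon$. Consider the tube $-1\le s\le S+1$, $\|w\|\le\rho K$. Take it wide enough to contain, after scaling by $\rho$, the unit neighborhoods of the flow lines of all $\sigma$-runs.

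The peaks are negligible in the tube. By (5), $\|\nabla f\|>\delta$ there, and

$$\nu(s,w)=\Big(1,\ \rho\sum_i\chi(s-s_i)\nabla V_i(w/\rho)\Big)+O(\rho^2K). \tag{6}$$

Take a path of defect at most $\delta$ from $x_a$. Start its arc-length parameter $t$ at the $s$-coordinate of $x_a$. While the path stays in the tube, (6) gives $s(t)=t+O(\rho^2K)$. For $t\in[s_i-W,s_i+W]$, the rescaled position $\bar w=w/\rho$ therefore satisfies

$$\bar w'=\chi(t-s_i)\nabla V_i(\bar w)+e(t),\qquad\int\|e(t)\|\,dt\le\rho K .$$

The integral of $\chi(t-s_i)$ over this interval is $1-N^{-\omega(1)}$, and the relevant Hessians are $O(\log N)$. By Grönwall's inequality, $\bar w$ follows the time-one flow of $\nabla V_i$ with error at most $\rho K$.

Choose $\rho$ so that all these quantities $\rho K$ are below $\min(\sigma,1/4)$. By continuity and induction on $i$, the path stays in the tube and performs a $\sigma$-run. It cannot reach a $\delta$-destination there. At $t=S$ it has $|s-S|\le1/4$, $\|w\|\le1/4$ and $|y|\ge\rho/3$, with the correct sign.

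The steps of (1) in the tube have length $\Theta(\eta\varepsilon)$, and at most $4\varepsilon$. The main term of (6) is $K$-Lipschitz. So the direction of the polygon through the iterates also satisfies (6), and the same argument applies to it. Some iterate lies within $4\varepsilon$ of a point as just described.

**Step 5: Capture by the correct mode.** Suppose $y>0$; the other case is symmetric. Define the convex, 2-Lipschitz function

$$\begin{aligned}
\Lambda=\max\{\,&0,\ \ S-\tfrac12-s,\ \ s-s_*-1,\ \ \tfrac\rho4-y-\rho^2(s-S),\\
&y-11-\rho^2(s-S),\ \ |z|-1-\rho^2(s-S)\,\}.
\end{aligned}$$

It vanishes at the point or iterate reached in Step 4. On $\mathcal R=\{\Lambda\le\rho/8\}\subset T$, we have $y\ge\rho/16$ and $\nabla f_0=C_0\varepsilon(e_s+O(\rho^3))$.

For $x\in\mathcal R$, the point $x^+=x+\nabla f/f$ is a convex combination of

$$x^{(0)}=x+\nabla f_0/f_0\qquad\text{and}\qquad x^{(1)}=x+\nabla f_1/f_1=(s_*,\,10\tanh(10y),\,0).$$

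We have $\Lambda(x^{(1)})=0$. Moving from $x$ to $x^{(0)}$ increases no term of $\Lambda$ except $s-s_*-1$. If $s\le s_*+1/2$, that term stays negative. If $s>s_*+1/2$, then $f_1$ is at least a constant times $N$, so $\partial_sf<0$ and the term decreases from $x$ to $x^+$. In all cases $\Lambda(x^+)\le\Lambda(x)$.

By convexity, the iterates of (1) remain in $\{\Lambda=0\}$. Also, the derivative of $\Lambda$ in direction $\nu$ is nonpositive on $\mathcal R$. Along a path of defect at most $\delta$, it follows that $\Lambda\le2\delta<\rho/8$, so the path remains in $\mathcal R$.

Now let $x\in\mathcal R$ satisfy $\|\nabla f(x)\|\le\delta$. If $s\le s_*$, then $\partial_sf\ge C_0\varepsilon/2>\delta$, which is impossible. So $s>s_*$, where $f_1$ is at least a constant times $N$, and

$$\|x^{(1)}-x\|=\frac{\|\nabla f_1\|}{f_1}\le\frac{\delta+2C_0\varepsilon}{f_1}\le\varepsilon .$$

The concave function $10\tanh(10y)-y$ is at least $\rho$ on $[\rho/16,9.9]$, as its values at the endpoints show. Therefore $y>9.9$ and $x\in\mathsf B_+$. This proves claim 2.

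Finally, $\log f+\|x\|^2/2$ is convex. Each step of (1) thus increases $\log f$ by at least $\tfrac\eta2\|\nabla\log f\|^2$. Since $f\le n$, every limit point of the iterates is critical. The compact set $\mathcal R$ contains just one critical point, the mode in $\mathsf B_+$. This proves claim 3. ∎
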